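# No compact two-node formulation implies the subtour elimination constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bektaş and Gouveia asked whether the Desrochers–Laporte inequalities for the asymmetric traveling salesman problem on $n$ nodes can be generalized so as to imply all Dantzig–Fulkerson–Johnson (DFJ) subtour elimination constraints. They showed that the DFJ constraint on four nodes is a facet of a small polyhedron in the arc and position variables, and conjectured the same for larger sets. We prove this for all sets of $4$ to $n-2$ nodes, which is the exact range. We then allow any number of additional variables, each depending on the positions of at most two nodes. This covers precedence, single-commodity flow, time-indexed and quadratic assignment variables. Every linear or semidefinite formulation of this kind that implies the DFJ constraints has size $\Omega(2^n/n^{3/2})$. Every linear one of size $2^{o(n)}$ has an unbounded integrality gap, even for symmetric costs that satisfy the triangle inequality. Both results fail for variables depending on three nodes.

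*Keywords:* Asymmetric traveling salesman problem; Miller–Tucker–Zemlin constraints; Subtour elimination constraints; Projection; Integrality gap

## 1. Introduction

Consider a complete loop-free directed graph on $\mathcal V=\{1,\dots,n\}$ with arc costs $c_{ij}$. The asymmetric traveling salesman problem (ATSP) asks for a cheapest Hamiltonian circuit, or *tour*. We take node 1 as the depot and put $\mathcal V_1=\mathcal V\setminus\{1\}$. A tour is determined by the positions $p_i\in\{1,\dots,n-1\}$ in which it visits the nodes $i\in\mathcal V_1$.

Let $x_{ij}$ indicate whether arc $(i,j)$ is used. Write $x(S:S')$ for the sum of the variables on arcs from $S$ to $S'$, and $x(S)$ for $x(S:S)$. The formulation of Dantzig, Fulkerson, and Johnson (1954), denoted DFJ, is

$$\text{minimize}\quad \sum_{i\ne j}c_{ij}x_{ij} \tag{1.1}$$

$$\text{subject to}\quad x(\{i\}:\mathcal V)=x(\mathcal V:\{i\})=1\qquad \forall i\in\mathcal V, \tag{1.2}$$

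$$\sigma_S:=|S|-1-x(S)\ge 0\qquad \forall S\subseteq\mathcal V_1,\ |S|\ge2, \tag{1.3}$$

$$x_{ij}\in\{0,1\}\qquad\forall i\neq j. \tag{1.4}$$

We call (1.3) the CLIQUE constraints. The tours with $\sigma_S=0$ are those that visit $S$ consecutively, and we denote the set of these tours by $\mathcal T_S$.

Additional variables can make the model compact, that is, polynomial in size. The multi-commodity flow formulation of Wong (1980) has $O(n^3)$ variables and constraints, and its linear programming (LP) relaxation implies all of (1.3). Each of its flow variables refers to three nodes: the two ends of an arc and a destination.

### 1.1. The Miller–Tucker–Zemlin and Desrochers–Laporte formulations

Miller, Tucker, and Zemlin (1960) use just one additional variable per node, which may be read as $u_i=p_i-1$. Desrochers and Laporte (1991) strengthened their constraints to the DL inequalities

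$$u_i-u_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2\qquad\forall i\ne j\in\mathcal V_1. \tag{1.5}$$

These imply the CLIQUE constraints on two nodes. Bektaş and Gouveia (2014) found inequalities in the same variables that imply the CLIQUE constraints on three nodes. Their Proposition 7 shows that the pattern stops at four nodes, where the CLIQUE constraint is itself a facet of the relevant polyhedron. They conjectured that this remains so for larger sets. Later work on these inequalities includes the conditional-logic derivations of Dietz, Adams, and Yang (2022) and the parametric families of Angulo and Morán (2024).

### 1.2. Motivation

Between the variables $u_i$ and multi-commodity flows lie many models whose variables refer to two nodes. Examples are the flows of Gavish and Graves (1978), the time-indexed arcs of Picard and Queyranne (1978), the precedence variables of Gouveia and Pires (1999), and the arc positions of Sherali and Driscoll (2002). The question of Bektaş and Gouveia therefore has a wider form:

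*Can a compact model imply all CLIQUE constraints if each variable depends on the positions of at most two nodes?*

We answer both versions in the negative.

- The conjecture holds for $4\le|S|\le n-2$ (Proposition 2). In the convex hull of complete tours in the $(x,u)$ space, a CLIQUE constraint with $2\le |S|\le n-2$ is a facet exactly when $4\le|S|\le n-4$ (Proposition 3).
- Our main result is that every linear or semidefinite two-node formulation implying all CLIQUE constraints has size $\Omega(2^n/n^{3/2})$ (Proposition 5). DFJ shows that this is optimal up to a factor $O(n^{3/2})$.
- Linear two-node formulations of size $2^{o(n)}$ do not even approximate the DFJ bound within a constant factor (Proposition 6).
- The last two results also hold for symmetric formulations with fewer than $\binom{n-1}{3}$ additional variables of arbitrary meaning (Proposition 7).

The closest earlier results concern individual models. Padberg and Sung (1991) and Gouveia and Pires (1999) compute projections of particular formulations. Gutekunst and Williamson (2019) prove unbounded integrality gaps for several particular semidefinite relaxations, and we use their simplicial instances in Section 4. Our bounds hold for every choice of valid constraints.

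Lower bounds for formulations with unrestricted variables are of a different nature. Since DFJ has a compact extension, exponential bounds for the metric TSP such as those in arXiv:2612.35578 can only concern ratios below its integrality gap. For the related spanning tree polytope, see Pokutta (2026) and arXiv:2612.14834, where the sizes in question are polynomial.

Section 2 settles the conjecture. Section 3 proves the main result, and Section 4 treats integrality gaps. Section 5 deals with symmetric formulations, and Section 6 concludes.

## 2. Polyhedral investigation for larger sets

### 2.1. An exchange identity

The results of this section rest on a relation among six orderings. In an ordering, $x$ marks the arcs between consecutive nodes, and $u$ grows by one from each node to the next. For a vector $\alpha$ indexed by nodes, $\alpha(I)$ denotes its sum over $I$.

**Proposition 1.** *Let $I,J,C,D$ be disjoint nonempty paths. Consider six orderings that agree outside one stretch of consecutive positions and fill that stretch with*

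$$ICJD,\quad JCDI,\quad CIDJ\qquad\text{and}\qquad JCID,\quad ICDJ,\quad CJDI .$$

*If $\alpha u+\beta x$ has the same value on all six, then $\alpha(I)/|I|=\alpha(J)/|J|$.*

**Proof.** The second triple arises from the first by exchanging $I$ and $J$. The first triple uses each of the links $IC$, $JC$, $CI$, $CJ$, $ID$, $JD$, $DI$, $DJ$, $CD$ once. Its members begin with $I,J,C$ and end with $D,I,J$. These three lists are unchanged by the exchange, so both triples have the same sum of $x$-vectors.

For any two of the four paths other than the pair $I,J$, one precedes the other equally often in both triples. Path $I$ precedes $J$ twice in the first triple and once in the second. Hence the sums of $\alpha u$ over the two triples differ by $|I|\alpha(J)-|J|\alpha(I)$, which must be zero. □

### 2.2. Polyhedra on $k$ nodes

Let $S\subseteq\mathcal V_1$ with $|S|=k$. Following Bektaş and Gouveia (2014), let $\mathcal P^k_{DL}$ be the convex hull of the points $(u,x)$, indexed by the nodes and arcs within $S$, such that:

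- $x$ is binary and $0\le u_i\le n-2$ for all $i\in S$;
- at most one arc enters and at most one arc leaves each node;
- $x_{ij}=1$ implies $u_j=u_i+1$.

Their further conditions on longer paths follow from the last one.

**Proposition 2.** *For $2\le k\le n-1$, the CLIQUE constraint on $S$ defines a facet of $\mathcal P^k_{DL}$ if and only if $4\le k\le n-2$.*

**Proof.** The polyhedron contains every point with $x=0$ and $u\in[0,n-2]^S$, as well as a point using any prescribed single arc. It is therefore full-dimensional. The face $\sigma_S=0$ is generated by the Hamiltonian paths of $S$, with first $u$-value anywhere in $[0,n-1-k]$.

Let $4\le k\le n-2$, and suppose that $\alpha u+\beta x$ is constant on this face. Proposition 1, applied to four single nodes, shows that all $\alpha_i$ are equal. Raising the first $u$-value from 0 to 1 then gives $\alpha=0$.

Deleting any arc from a Hamiltonian circuit of $S$ leaves a Hamiltonian path, so $\beta$ is constant along each such circuit. For distinct $i,j,l,m\in S$ this gives $\beta_{ij}=\beta_{jl}$ and $\beta_{ij}=\beta_{lm}=\beta_{ji}$. Thus $\beta$ is constant. Every equation of the face is a multiple of $\sigma_S=0$, and the face is a facet.

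In the remaining cases the face satisfies an equation involving $u$, so it is not a facet. For $k=n-1$, the sum of the $u_i$ is constant. For $S=\{i,j\}$ and $S=\{i,j,l\}$ we have, respectively,

$$u_j-u_i=x_{ij}-x_{ji},\qquad u_l-u_i=2(x_{il}-x_{li})+x_{ij}+x_{jl}-x_{ji}-x_{lj}. \tag{2.1}$$

This completes the proof. □

Two remarks are in order.

- For $k=4$ the condition is $n\ge6$. The value $n=5$ has to be removed from Proposition 7 of Bektaş and Gouveia (2014).
- The result does not extend to all lifted circuit inequalities. Let $S=\{i,j\}\cup W$ with $|W|=r\ge1$, and consider
$$2x_{ij}+x_{ji}+x(\{i\}:W)+x(W)+x(W:\{j\})\le r+1 .$$
A tight solution uses $(i,j)$, or $(j,i)$, or a path from $i$ to $j$ through all of $W$. It therefore satisfies $u_j-u_i=r+1-rx_{ij}-(r+2)x_{ji}$, so the inequality is never a facet of $\mathcal P^{r+2}_{DL}$. For $r=1$, this equation underlies their 2PATH inequalities.

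### 2.3. The polyhedron of complete tours

Proposition 2 leaves open whether inequalities involving nodes outside $S$ could help. Let $\mathcal Q_n$ be the convex hull of the vectors $(x,u)$ of all tours. We use the fact that, for $n\ge5$ and $2\le|S|\le n-2$, the CLIQUE constraint defines a facet of the ATSP polytope in the $x$ space (Grötschel & Padberg, 1985).

**Proposition 3.** *For $n\ge5$ and $2\le|S|\le n-2$, the CLIQUE constraint on $S$ defines a facet of $\mathcal Q_n$ if and only if $4\le|S|\le n-4$.*

**Proof.** Let $4\le|S|\le n-4$, and suppose that $\alpha u+\beta x-\gamma$ vanishes on $\mathcal T_S$. Proposition 1 with four single nodes of $S$ shows that $\alpha$ is constant on $S$. Apply it again with a path through $S$ as $I$ and three single nodes of $\mathcal V_1\setminus S$ as $J,C,D$. This shows that $\alpha$ is constant on $\mathcal V_1$, so $\alpha u$ has the same value on all tours. By the quoted fact, $\alpha u+\beta x-\gamma$ agrees on all tours with a multiple of $\sigma_S$. Hence the face is a facet.

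In the other cases, $\mathcal T_S$ satisfies an equation with nonconstant $\alpha$. For $|S|\le3$ use (2.1). If $\mathcal V_1\setminus S=\{j\}$, use $u_j=(n-2)x_{j1}$. If $\mathcal V_1\setminus S=\{i,j\}$, use

$$u_j-u_i=\tfrac{n-2}{2}(x_{1i}+x_{j1}-x_{1j}-x_{i1})-\tfrac{n-4}{2}(x_{ij}-x_{ji}).$$

If the face were a facet, subtracting a multiple of $\sigma_S$ would give an equation with the same $\alpha$ that holds on all tours. This contradicts Proposition 1. □

Consequently, let $4\le|S|\le n-4$ and take any finite linear system valid for $\mathcal Q_n$ that implies $\sigma_S\ge0$. The system must already contain this constraint, up to scaling and equations valid for all tours.

## 3. Projection results for two-node formulations

### 3.1. Two-node formulations

Let $z=(x,w)$, where $w$ is a finite vector of additional variables. Each $w_\nu$ has a prescribed value on every tour. We require this value to be a function of $(p_i,p_j)$, where the nodes $i,j\in\mathcal V_1$ and the function depend only on $\nu$. The arc variables have this form as well. Let $z(T)$ denote the resulting vector of a tour $T$.

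A *two-node formulation* is a system of linear equations together with a constraint $M(z)\succeq0$, all satisfied by $z(T)$ for every tour $T$. Here $M(z)$ is a symmetric matrix depending affinely on $z$, and its order is the *size* of the formulation. The formulation is *linear* if $M$ is diagonal, in which case the size is the number of inequalities. It *implies* an inequality if all its real solutions satisfy that inequality.

Writing $[\,\cdot\,]$ for an indicator, the permitted variables include

$$u_i,\qquad [p_i<p_j],\qquad u_ix_{ij},\qquad [p_j=t]\,x_{ij},\qquad [p_i=t]\,[p_j=t'].$$

No limit is placed on the number of variables or equations, on the coefficients, or on the number of nodes appearing in a constraint.

Call a function on tours *quadratic* if it is a sum of functions that each depend on the positions of at most two nodes. The slacks $\sigma_S$ and the entries of $M(z(T))$ are quadratic.

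### 3.2. A functional that separates CLIQUE constraints

Fix $k$ and four distinct nodes $a,b,c,d\in\mathcal V_1$. Call $S\subseteq\mathcal V_1$ *admissible* if $|S|=k$, $a,c\in S$ and $b,d\notin S$.

**Proposition 4.** *Let $5\le k\le(n-3)/2$. There is a linear functional $L$ on quadratic functions such that:*

1. *$L(\sigma_S)=1$ for every admissible $S$;*
2. *$L(s)=0$ whenever $s$ vanishes on $\mathcal T_S\cup\mathcal T_{S'}$ for admissible sets $S,S'$ with $|S\setminus S'|\ge2$.*

**Proof.** Write $s=\sum_{\{i,j\}}f_{ij}(p_i,p_j)$, with the convention $f_{ji}(q,p)=f_{ij}(p,q)$. Take a tour $T$ with distinct nodes $i,j,i',j'$ in positions $p,q,k+1,k+2$. Let $T_1$, $T_2$ and $T_{12}$ arise from $T$ by exchanging $i$ with $j$, exchanging $i'$ with $j'$, and doing both. Define

$$\Delta_{p,q}=s(T)-s(T_1)-s(T_2)+s(T_{12}).$$

All terms cancel except those joining one of $i,j$ to one of $i',j'$. Put

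$$H_p(i,i')=f_{ii'}(p,k+1)-f_{ii'}(p,k+2),$$

$$K_p=H_p(i,i')-H_p(i,j')-H_p(j,i')+H_p(j,j').$$

Then $\Delta_{p,q}=K_p-K_q$. In particular, $\Delta_{p,q}$ does not depend on where $T$ places the other nodes. We may therefore define

$$\Gamma(i,j;i',j')=\Delta_{k-1,k}-\Delta_{2k-1,2k}=\Delta_{k-1,2k-1}-\Delta_{k,2k}. \tag{3.1}$$

This quantity is linear in $s$. The formula for $K_p$ shows that, for any fifth node $l$,

$$\Gamma(i,j;i',j')=\Gamma(i,l;i',j')+\Gamma(l,j;i',j')=\Gamma(i,j;i',l)+\Gamma(i,j;l,j'). \tag{3.2}$$

Set $L(s)=\Gamma(a,b;c,d)$.

For $s=\sigma_S$ we may ignore the constant term and take $f_{ij}(p,q)=-[i,j\in S]\,[|p-q|=1]$. Then $K_p=H_p(a,c)$. This equals $-1$ for $p=k$. Because $k\ge5$, it equals $0$ for $p=k-1,2k-1,2k$. Hence $L(\sigma_S)=1$.

Now suppose that $s$ vanishes on $\mathcal T_S$, where $|S|=k$. We claim that $\Gamma(i,j;i',j')=0$ in each of two cases.

(A) *Both $i',j'$ lie in $S$, and exactly one of $i,j$ does.* To evaluate $\Delta_{k-1,2k-1}$, put the other $k-3$ nodes of $S$ in the free positions from $k$ to $2k-2$. In each of the four tours, $S$ then occupies $\{k-1,\dots,2k-2\}$ or $\{k,\dots,2k-1\}$. So $\Delta_{k-1,2k-1}=0$. Likewise, putting those nodes in positions $k+3,\dots,2k-1$ gives $\Delta_{k,2k}=0$. Use the second expression in (3.1).

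(B) *Neither of $i',j'$ lies in $S$, and both or neither of $i,j$ do.* The intervals $\{1,\dots,k\}$ and $\{k+3,\dots,2k+2\}$ are available, since $2k+2\le n-1$. Both avoid $k+1$ and $k+2$. The first contains $k-1,k$ and the second contains $2k-1,2k$. For each of $\Delta_{k-1,k}$ and $\Delta_{2k-1,2k}$, we can thus let $S$ occupy one of these intervals in all four tours. Use the first expression in (3.1).

Finally, let $s,S,S'$ be as in statement 2. Choose distinct $e,f\in S\setminus S'$ and a node $e'\in S'\setminus S$. By (3.2),

$$L(s)=\Gamma(a,f;c,e')+\Gamma(a,f;e',d)+\Gamma(f,b;c,e)+\Gamma(f,b;e,d).$$

The four terms vanish by (A) for $S'$, (B) for $S$, (A) for $S$, and (B) for $S'$, respectively. □

### 3.3. The lower bound

**Proposition 5.** *Let $5\le k\le(n-3)/2$. Every two-node formulation that implies the CLIQUE constraints on all $k$-node subsets of $\mathcal V_1$ has size at least*

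$$\frac1{n-5}\binom{n-5}{k-2}.$$

*In particular, every two-node formulation that implies all CLIQUE constraints has size $\Omega(2^n/n^{3/2})$.*

**Proof.** We first choose a family of sets, using the construction of Graham and Sloane (1980). Label the $n-5$ nodes of $\mathcal V_1\setminus\{a,b,c,d\}$ by the residues modulo $n-5$. Group the admissible sets by the sum of their labels, and let $\mathcal S$ be a largest group. Then $|\mathcal S|\ge\binom{n-5}{k-2}/(n-5)$, and distinct $S,S'\in\mathcal S$ satisfy $|S\setminus S'|\ge2$.

Next we express each $\sigma_S$ through $M$. This is the standard duality step behind factorization theorems (Yannakakis, 1991; Gouveia, Parrilo, & Thomas, 2013). Let $\mathcal R$ be the solution set and $z^0$ a point in its relative interior. For each $z\in\mathcal R$, the point $z^0$ is a proper convex combination of $z$ and a point of $\mathcal R$. Hence $\ker M(z^0)\subseteq\ker M(z)$, and this inclusion extends to the affine hull of $\mathcal R$.

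Restrict $z$ to this affine hull and $M$ to the range of $M(z^0)$. This gives a strictly feasible description of $\mathcal R$. The minimum of $\sigma_S$ over $\mathcal R$ is zero, so strong semidefinite duality provides $U_S\succeq0$ with $\sigma_S=\langle U_S,M(z)\rangle$ on $\mathcal R$. Decomposing $U_S$ into matrices of rank one, we obtain vectors $v_{S,r}$ such that

$$\sigma_S(T)=\sum_r v_{S,r}^\top M(z(T))\,v_{S,r}\qquad\text{for every tour }T. \tag{3.3}$$

For $T\in\mathcal T_S$, the terms on the right are nonnegative and sum to zero. Since $M(z(T))\succeq0$, it follows that

$$M(z(T))\,v_{S,r}=0\qquad\text{for all }r\text{ and all }T\in\mathcal T_S. \tag{3.4}$$

Let $\Lambda$ be the matrix obtained by applying $L$ to each entry of $M(z(\cdot))$. By (3.3) and $L(\sigma_S)=1$, one of the vectors $v_{S,r}$, call it $v_S$, satisfies $v_S^\top\Lambda v_S\ne0$.

For distinct $S,S'\in\mathcal S$, the quadratic function $v_S^\top M(z(\cdot))v_{S'}$ vanishes on $\mathcal T_S\cup\mathcal T_{S'}$ by (3.4). Proposition 4 gives $v_S^\top\Lambda v_{S'}=0$. Thus the matrix $(v_S^\top\Lambda v_{S'})_{S,S'\in\mathcal S}$ is diagonal and nonsingular. The rank of $\Lambda$, and hence the order of $M$, is at least $|\mathcal S|$.

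For the last statement, take $k=\lfloor(n-3)/2\rfloor$. □

The result has the following consequences.

- No compact set of valid linear or semidefinite constraints, added to any combination of the two-node models in Section 1, implies all CLIQUE constraints.
- For fixed $k\ge5$ the bound is $\Omega(n^{k-3})$, against $O(n^k)$ for listing the constraints on $k$ nodes.
- Two nodes cannot be replaced by three. The multi-commodity flow towards $l$ on an arc $(i,j)$ with $j\ne1$ takes the value $x_{ij}[p_j\le p_l]$, and that formulation has size $O(n^3)$.

## 4. Integrality gaps

A model might miss some CLIQUE constraints and still give a good bound. We now exclude this, in the worst case, for linear two-node formulations.

Let $g\ge2$ and $N=g^2h$. A *balanced partition* of $N$ nodes is an ordered partition into $g$ clusters of size $gh$. Put $\Pi(i,j)=1$ if $i$ and $j$ share a cluster of $\Pi$, and $\Pi(i,j)=0$ otherwise. Two balanced partitions are *orthogonal* if every cluster of one meets every cluster of the other in exactly $h$ nodes.

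We use the following result of Frankl and Rödl (1987). It is the case of their Theorem 1.15 in which the two families coincide and all prescribed intersection sizes equal $N/g^2$.

> For each $g\ge2$ there is $\eta>0$ such that, for all large $h$, every family containing more than a fraction $2^{-\eta N}$ of the balanced partitions contains an orthogonal pair.

The proof below builds many cheap points of which any one inequality can cut off only a few. This is a variant of the hiding-set method of Kaibel and Weltge (2015). The points have the same two-type pattern as the solutions of Gutekunst and Williamson (2019).

**Proposition 6.** *For every $g\ge2$ there is $\varepsilon>0$ such that the following holds for all large $n$. For every linear two-node formulation of size at most $2^{\varepsilon n}$, there are symmetric costs $c_{ij}\in\{0,1\}$, satisfying the triangle inequality, for which its LP value is at most $6$. For these costs, the optimal tour and the LP relaxation of DFJ both have value $g+1$.*

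**Proof.** Let $h=\lfloor(n-1)/g^2\rfloor$ and $N=g^2h$. Choose $N$ nodes of $\mathcal V_1$. We consider only tours that visit the leftover nodes last, in a fixed order. On these tours, each coordinate of $z$ is a function $f(p_i,p_j)$ for two of the $N$ chosen nodes.

Lemma A.1 in the appendix provides two distributions $P_0,P_1$ on ordered pairs of distinct positions in $\{1,\dots,N\}$. For a balanced partition $\Pi$, define a point $z^\Pi$ by giving the coordinate $f(p_i,p_j)$ the value

$$\sum_{p\ne q}f(p,q)\,P_{\Pi(i,j)}(p,q).$$

If $\Pi$ and $\Pi'$ are orthogonal, the lemma shows that $\frac12(z^\Pi+z^{\Pi'})$ is the expectation of $z(T)$ for a random tour $T$. This midpoint therefore satisfies the formulation.

Every $\Pi$ belongs to a triple of mutually orthogonal partitions. Indeed, choose $\Pi'$ orthogonal to $\Pi$, and let $\Pi''$ group the nodes by the sum of their two cluster numbers modulo $g$. Then $z^\Pi$ is an affine combination of the three midpoints, so it satisfies all equations of the formulation.

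The partitions $\Pi$ for which $z^\Pi$ violates a given inequality include no orthogonal pair. They thus form a fraction at most $2^{-\eta N}$ of all balanced partitions. Take $\varepsilon=\eta/2$. For large $n$ we have $2^{\varepsilon n}2^{-\eta N}<1$, so some $z^\Pi$ satisfies the whole formulation.

Add to this $\Pi$ one more cluster, consisting of the depot and the leftover nodes. Let $c_{ij}=0$ within clusters and $c_{ij}=1$ between clusters. Constraints (1.2) and (1.3) force at least one unit of $x$ to leave each of the $g+1$ clusters. A tour that visits the clusters in turn costs exactly $g+1$.

It remains to bound the cost of $z^\Pi$. There are $Ng(g-1)h$ arcs between different clusters of $\Pi$, each with value $\sum_{p<N}P_0(p,p+1)$. By (A.1), they contribute at most $2g/(g-1)\le4$. The arcs leaving and entering the additional cluster contribute 2, because $P_0$ and $P_1$ have uniform marginals. The total is at most 6. □

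As $g$ is arbitrary, the integrality gap of any sequence of linear two-node formulations of size $2^{o(n)}$ tends to infinity.

## 5. Symmetric formulations

So far, each additional variable has had a prescribed meaning. For symmetric models this assumption can be replaced by a count of the variables, using the group-theoretic method of Yannakakis (1991).

Consider a system of linear equations and a constraint $M(x,w)\succeq0$, such that the incidence vector of every tour extends to a solution. Call it *symmetric* if the permutation group of $\mathcal V_1$ acts on the additional variables by permuting them, and its simultaneous action on $x$ and $w$ preserves the solution set.

**Proposition 7.** *For $n\ge13$, Propositions 5 and 6 remain true with symmetric systems having fewer than $\binom{n-1}{3}$ additional variables in place of two-node formulations.*

**Proof.** Fix a tour $T_0$ and a solution $z(T_0)$ extending it. Every tour equals $\pi T_0$ for a unique permutation $\pi$ of $\mathcal V_1$. Put $z(\pi T_0)=\pi z(T_0)$, and call the tour *even* if $\pi$ is even.

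The stabilizer of a variable $w_\nu$ has index less than $\binom{n-1}{3}$. For $n-1\ge12$, such a subgroup contains all even permutations that fix some two nodes $i,j$ (Dixon & Mortimer, 1996, Theorem 5.2B). So on even tours, $w_\nu$ is a function of $(p_i,p_j)$. Redefine it on odd tours by the same function. We obtain a two-node formulation, except that $z(T)$ is known to be a solution only for even $T$. We check that this suffices.

In Proposition 5, identities (3.3) and (3.4) now follow for even tours. To extend them, let $s$ be quadratic, let $T$ be a tour, and let $G$ be the group of permutations of six nodes of $\mathcal V_1\setminus S$. Each term in the expansion of $s^2$ involves at most four nodes, so it is invariant under some transposition in $G$. Hence

$$\sum_{\pi\in G}\operatorname{sgn}(\pi)\,s(\pi T)^2=0 .$$

If $s$ vanishes on the even tours of the orbit $GT$, the remaining summands have one sign, and they vanish too. Since $G$ preserves $\mathcal T_S$, both identities extend to odd tours. The rest of that proof is unchanged.

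In Proposition 6, the random tour is invariant under exchanging two nodes that share a cluster in both partitions (Lemma A.1). For given $i,j$, two such nodes can be chosen outside $\{i,j\}$. The exchange reverses parity and fixes $(p_i,p_j)$. Conditioning on the tour being even therefore leaves the law of every pair $(p_i,p_j)$ unchanged, and the midpoints are still solutions. □

Thus the cubic number of variables in the multi-commodity flow formulation is of optimal order among symmetric models implying (1.3). This holds even if semidefinite constraints of any size $o(2^n/n^{3/2})$ are allowed.

## 6. Conclusions

We have proved the conjecture of Bektaş and Gouveia on CLIQUE constraints and determined its exact range. The obstruction they observed is not special to the variables $u_i$. It persists for all variables that depend on the positions of two nodes, under both linear and semidefinite constraints, and it disappears with three nodes.

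Two questions remain open. The first is whether the factor $n^{3/2}$ in Proposition 5 can be removed. The second is whether Proposition 6, which we have proved only for linear formulations, also holds for semidefinite ones.

## Appendix A. Lemma to Proposition 6

**Lemma A.1.** *Fix $g\ge2$, let $h$ be sufficiently large, and put $N=g^2h$. There are probability distributions $P_0,P_1$ on ordered pairs of distinct elements of $\{1,\dots,N\}$, with uniform marginals, such that*

$$\sum_{p<N}P_0(p,p+1)\le\frac{2}{N(g-1)^2h} \tag{A.1}$$

*and the following holds. For any orthogonal $\Pi,\Pi'$ there is a random ordering of the $N$ nodes in which each pair $(p_i,p_j)$ has law $\frac12(P_{\Pi(i,j)}+P_{\Pi'(i,j)})$. Its distribution is invariant under exchanging two nodes that share a cluster in both partitions.*

**Proof.** All orthogonal pairs are the same up to relabeling the nodes, so we fix one. Call the clusters of $\Pi$ *rows*, those of $\Pi'$ *columns*, and their intersections *cells*. The *type* of a pair of distinct nodes is $\Pi(i,j)+\Pi'(i,j)$. The numbers of ordered pairs of types $2,1,0$ are

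$$N(h-1),\qquad 2N(g-1)h,\qquad N(g-1)^2h .$$

For pairs of these three types define, respectively,

$$\phi(i,j)=\frac1{h-1},\qquad -\frac1{(g-1)h},\qquad \frac1{(g-1)^2h}.$$

Regard positions as cyclic, and let $v_p$ be the node in position $p$. A *jump* is a pair of cyclically consecutive nodes of type 0. For a distribution $\mu$ of orderings, let $e_\delta(\mu)$ be the sum of $\mathbb E\,\phi(v_p,v_q)$ over all unordered pairs of positions at cyclic distance $\delta$. Since $\sum_{j\ne i}\phi(i,j)=0$, we always have $\sum_\delta e_\delta(\mu)=0$.

*Step 1: Reduction.* It suffices to find a distribution with $e=0$ and at most two jumps in expectation. Given one, apply a uniformly random rotation of the positions. Also apply a uniformly random element of the group generated by permuting rows, permuting columns, permuting nodes within cells, and interchanging rows with columns.

This group is transitive on the ordered pairs of each type. So the law of $(p_i,p_j)$ becomes a distribution $Q_t$ that depends only on the type $t$ and has uniform marginals. For all $p\neq q$,

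$$0=\mathbb E\,\phi(v_p,v_q)=N\,\bigl(Q_2-2Q_1+Q_0\bigr)(p,q).$$

Hence $Q_1=\frac12(Q_0+Q_2)$, and we can take $P_0=Q_0$ and $P_1=Q_2$. The expected number of jumps is at least $N(g-1)^2h\sum_{p<N}Q_0(p,p+1)$, which gives (A.1). The required invariance holds by construction.

*Step 2: Removing most jumps.* Let $\mu$ list the rows one after another, each in an independent uniformly random order. For two positions in the same row, the types 2 and 1 have probabilities proportional to $h-1$ and $(g-1)h$. For positions in different rows, the types 1 and 0 have probabilities $1/g$ and $(g-1)/g$. In both cases $\mathbb E_\mu\,\phi(v_p,v_q)=0$. Every row-by-row ordering has at most $g$ jumps.

Put $b=g^3$. At each of the $g$ cyclic boundaries between rows, consider the block of $b$ positions before it and the block of $b$ positions after it. For large $h$ these $2g$ blocks are disjoint. Condition on the set of nodes in each block and on the nodes in all other positions. Under $\mu$, the blocks are then ordered uniformly and independently.

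We change this by coupling the two blocks at each boundary, independently for different boundaries. Choose the two nodes adjacent to the boundary, each uniformly from its own block, so that their columns agree with the largest possible probability. Order the rest of each block uniformly and independently. Call the resulting distribution $\mu_0$.

The conditional probability of a jump at a boundary is the total variation distance between the column frequencies of its two blocks. Each frequency has mean $1/g$ and variance at most $1/(gb)=g^{-4}$. The expected distance is thus at most $g\cdot g^{-2}=1/g$. So $\mu_0$ has at most one jump in expectation.

Each block is still ordered uniformly. The law of $(v_p,v_q)$ has therefore changed only when $p$ and $q$ lie in opposite blocks at one boundary. There are $gb^2$ such pairs, all at distance at most $2b-1$, and $|\phi|\le1/(h-1)$. Since the entries of $e(\mu_0)$ sum to zero, we can write

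$$e(\mu_0)=\sum_{\delta=1}^{2b-2}\lambda_\delta(\mathbf 1_\delta-\mathbf 1_{\delta+1}),\qquad|\lambda_\delta|\le\frac{gb^2}{h-1}, \tag{A.2}$$

where $\mathbf 1_\delta$ denotes a unit vector.

*Step 3: Correcting distributions.* Fix $\delta\le2b-2$. Among the positions of the first row, choose $r=\lfloor gh/(4b)\rfloor$ disjoint quadruples of the form

$$(t_1,t_2,t_3,t_4)=(t,\ t+\delta,\ t+\delta+1,\ t+2\delta+1).$$

For one quadruple, let $\kappa_{lm}$ indicate that the nodes in positions $t_l$ and $t_m$ share a column, and put

$$\psi=\kappa_{12}+\kappa_{34}-\kappa_{13}-\kappa_{24}.$$

Then $|\psi|\le2$. Exchanging the nodes at $t_1,t_4$ preserves $\mu$ and changes the sign of $\psi$. The same holds for the nodes at $t_2,t_3$. Let $\psi_1,\dots,\psi_r$ be the functions of the $r$ quadruples. Define $\mu_\delta^\pm$ by the nonnegative density $\prod_{l=1}^r(1\pm\psi_l/2)$ with respect to $\mu$.

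Expand this product. By the sign changes, each nonconstant term has mean zero under $\mu$, so $\mu_\delta^\pm$ is a probability distribution. The mean remains zero after multiplying by $\phi(v_p,v_q)$, with one exception. The exception is a term $\pm\psi_l/2$ for which one of $p,q$ lies in $\{t_1,t_4\}$ and the other in $\{t_2,t_3\}$ of that quadruple.

The sign changes also give

$$\mathbb E_\mu[\psi\kappa_{12}]=\mathbb E_\mu[\psi\kappa_{34}]=-\mathbb E_\mu[\psi\kappa_{13}]=-\mathbb E_\mu[\psi\kappa_{24}]=\tfrac14\mathbb E_\mu[\psi^2].$$

Within a row, $\phi$ equals a constant plus $\beta$ times the indicator of a shared column, where $\beta=\frac1{h-1}+\frac1{(g-1)h}$. The pairs $12$ and $34$ are at distance $\delta$, and the pairs $13$ and $24$ are at distance $\delta+1$. Therefore

$$e(\mu_\delta^\pm)=\pm\theta\,(\mathbf 1_\delta-\mathbf 1_{\delta+1}),\qquad \theta=\tfrac14\,r\beta\,\mathbb E_\mu[\psi^2].$$

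As $h\to\infty$, the probability that $\psi=2$ tends to $(g-1)/g^3$, and $r\beta$ tends to a positive limit. So $\theta$ is bounded below by a positive constant depending only on $g$.

*Step 4: Mixing.* Mix $\mu_0$, with relative weight 1, and for each $\delta\le 2b-2$ one of $\mu_\delta^\pm$, with relative weight $|\lambda_\delta|/\theta$. Choose the sign opposite to that of $\lambda_\delta$. By (A.2), the mixture has $e=0$. Its expected number of jumps is at most

$$1+\frac g\theta\sum_\delta|\lambda_\delta|=1+O(1/h),$$

which is at most 2 for large $h$. Step 1 completes the proof. □
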